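\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\kin}{\kappa^{\mathrm{in}}}
\newcommand{\kout}{\kappa^{\mathrm{out}}}
\newcommand{\kloc}{\kappa^{\mathrm{loc}}}

\begin{document}

\title[Iteration complexity of decomposition methods]{A tight lower bound on the number of iterations of decomposition methods for multistage stochastic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the worst-case number of iterations needed to solve a multistage stochastic program accurately by decomposition is essentially the square root of the number $N$ of scenarios.
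For every $\gamma>0$ we construct stagewise independent linear programs on which accuracy $1/(4N)$ requires $N^{1/2-\gamma}$ iterations, although the horizon, the number of realizations per stage and the state dimension are all polylogarithmic in $N$.
The bound applies to every randomized method that accesses the stage costs by solving stage subproblems. It holds however cuts are built, selected or shared, however subproblems are regularized, and even with superpolynomially many trial points per iteration.
A path-following method attains the exponent $1/2$.
In particular, the iteration bounds polynomial in the dimension and in $\log(1/\varepsilon)$ that are available for two-stage problems and for deterministic problems have no multistage analogue.
\end{abstract}

\maketitle

\par {\textbf{Keywords:}} Stochastic programming; Multicut decomposition; Cut selection; Oracle complexity; Interior point methods.\\

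\par {\textbf{AMS subject classifications:}} 90C15, 90C60, 68Q17.

\section{Introduction}

Nested Decomposition (Birge 1985), its multicut variants (Birge and Louveaux 1988) and Stochastic Dual Dynamic Programming (SDDP) (Pereira and Pinto 1991) solve a multistage stochastic program by repeated forward and backward passes through small subproblems.
Their enhancements often make an iteration richer in order to need fewer of them: one cut per realization, many trial points per pass, or regularized trial points (Asamov and Powell 2018).
Cut selection then keeps the richer iterations affordable.
This approach is developed in (Guigues and Bandarra 2017), where multicut decomposition is proved to converge finitely for a whole family of selection strategies, and where a few iterations with 200 sampled scenarios each suffice on the test problems.
The question studied here is how far the approach can go. If cuts and trial points may be generated in very large numbers and managed in the best possible way, how many iterations remain necessary?

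Let $n$ be the state dimension, $T$ the number of stages, $M$ the number of realizations per stage, $N=M^{T-1}$ the number of scenarios and $\varepsilon$ the accuracy.
In two special cases the answer is very favorable.
For $T=2$, choosing trial points by the center of gravity method gives $O(n\log(1/\varepsilon))$ iterations for any number of scenarios. For $M=1$ the same method gives $O(nT\log(T/\varepsilon))$ iterations (Nemirovski and Yudin 1983).
No comparable result is known in general.
The bounds for SDDP and its variants in (Lan 2022, Zhang and Sun 2022, Lecl\`ere 2026) are of order $\varepsilon^{-\Theta(n)}$.
The dimension-free bounds in (Barros et al.\ 2026, Barros and Guigues 2026) grow at least exponentially with $T$.
Interior point decomposition (Zhao 2005) is logarithmic in $1/\varepsilon$ but carries a factor $\sqrt N$.
There was reason to hope for a bound polynomial in $n$, $T$, $M$ and $\log(1/\varepsilon)$. Indeed, by (Dong et al.\ 2022), a number of cuts per node that is on average nearly linear in $n$ suffices when the cuts are computed one at a time.

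Existing lower bounds do not exclude such a bound.
Those of (Zhang and Sun 2022) concern dual dynamic programming methods, and those of (Deza et al.\ 2008) concern methods that follow the central path.
The exponential estimates of (Shapiro and Nemirovski 2005) concern the size of sampled scenario trees rather than the number of passes.
The lower bounds for parallel and distributed convex optimization (Nemirovski 1994, Arjevani and Shamir 2015, Woodworth and Srebro 2016, Bubeck et al.\ 2019) use functions with at least as many variables as the number of rounds they force.

We prove that no such bound exists, and that the factor $\sqrt N$ is unavoidable.
\begin{itemize}
\item[(i)] For every $\gamma>0$ there are stagewise independent linear programs, with $n$, $T$, $M$ and $\log(1/\varepsilon)$ polylogarithmic in $N$, on which every decomposition method needs $N^{1/2-\gamma}$ iterations (Theorem \ref{thm:lower} and Corollary \ref{cor:lower}). For fixed $T$, the same construction forces $n^{(1/4-\gamma)(T-1)}$ iterations.
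\item[(ii)] In the same model, every convex instance can be solved in $\sqrt{N}\poly(n,T,\log(N/\varepsilon))$ iterations (Theorem \ref{thm:upper}).
\end{itemize}

The main result is (i). Two of its ingredients are classical. The first is a chain of affine pieces, each hidden until the previous one has been found (Nemirovski 1994). The second is to place consecutive pieces in different functions, so that exact minimization of one function reveals little (Arjevani and Shamir 2015, Woodworth and Srebro 2016).
Every link of such a chain amplifies errors by a factor that depends on the dimension, so a long chain in low dimension can only be detected at an exponentially small accuracy.
The new ingredient is a recursion that sends the chain through secretly chosen realizations of the noise. Each additional stage multiplies the length of the chain by $k$ and the number of scenarios by about $k^2$, and it leaves the error amplification of the whole chain unchanged (Lemma \ref{lem:sound}).
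Result (ii) is included to show that the exponent is sharp. It combines the dual path following of (Zhao 2005) with the entropic barrier (Bubeck and Eldan 2015), whose derivatives are obtained by sampling; see (Abernethy and Hazan 2016) for the link between this barrier and sampling.

Section \ref{sec:problem} states the problem. Section \ref{sec:algorithms} defines decomposition methods and describes the method used for (ii). The proofs are in Section \ref{sec:analysis}. We write $[k]=\{1,\ldots,k\}$.

\section{Problem formulation and assumptions}\label{sec:problem}

We consider the dynamic programming equations
\begin{equation}\label{eq:dp}
\mathfrak{Q}_t(x_{t-1},j)=\min_{x_t\in X}\; f_{tj}(x_{t-1},x_t)+\mathcal{Q}_{t+1}(x_t),
\qquad
\mathcal{Q}_t(x_{t-1})=\sum_{j=1}^{M_t}\mathbb{P}(\xi_t=j)\,\mathfrak{Q}_t(x_{t-1},j),
\end{equation}
for $t=1,\ldots,T$, with $\mathcal{Q}_{T+1}\equiv0$, $M_1=1$ and $x_0\in X$ given. We abbreviate $f_{11}(x_0,x_1)$ to $f_1(x_1)$ and assume:
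\begin{itemize}
\item[(H1)] The random variables $\xi_t\in[M_t]$ are independent.
\item[(H2)] The set $X\subset\R^n$ is convex and compact. Each $f_{tj}:\R^{2n}\to\R$ is convex and takes values in $[0,1]$ on $X\times X$.
\end{itemize}
The number of scenarios is $N=M_2\cdots M_T$. A decision $x_1\in X$ is \emph{$\varepsilon$-optimal} if $f_1(x_1)+\mathcal{Q}_2(x_1)\le\mathcal{Q}_1(x_0)+\varepsilon$.

An instance is \emph{linear} if $X$ is a polytope and every $f_{tj}$ is a maximum of finitely many affine functions. With an epigraph variable in $[0,1]$ and slack variables, it is then a multistage linear program with nonempty bounded feasible sets, as in (Guigues and Bandarra 2017). The dimension $n$ counts only the variables passed from one stage to the next.

\section{Algorithms}\label{sec:algorithms}

\subsection{Decomposition methods}\label{sec:model}

A \emph{subproblem} is given by a stage $t$, a realization $j$ and a lower semicontinuous function $\Phi:X\times X\times\R\to\R\cup\{+\infty\}$ that is nondecreasing in its last argument. It reads
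\begin{equation}\label{eq:sub}
\min_{z=(x_{t-1},x_t)\in X\times X}\ \Phi\big(z,f_{tj}(z)\big).
\end{equation}
The \emph{answer} consists of the lexicographically smallest minimizer $z$, the value $f_{tj}(z)$ and the whole subdifferential $\partial f_{tj}(z)$.

A \emph{decomposition method} knows $X$, $x_0$, $T$ and the distributions of the $\xi_t$. It learns about the functions $f_{tj}$ only through answers to subproblems.
It works in \emph{rounds}. In each round it submits a batch of subproblems, chosen as an arbitrary function of all earlier answers and of its own random bits.
Its memory and its computations between rounds are unrestricted.

\begin{example}[Multicut decomposition with cut selection]\label{ex:cusmuda}
Let $\bar x$ be a trial point and $\Gamma$ a convex model of $\mathcal{Q}_{t+1}$. Take $\Phi(z,r)=r+\Gamma(x_t)$ if $x_{t-1}=\bar x$, and $\Phi=+\infty$ otherwise. Then \eqref{eq:sub} is the subproblem of a forward or backward pass.
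The slopes of the cuts it can produce are the vectors $g$ such that $(g,g')\in\partial f_{tj}(z)$ for some $g'$ with $-g'\in\partial\Gamma(x_t)+N_X(x_t)$, where $N_X$ is the normal cone. All these cuts are therefore determined by the answer.
Hence one iteration of Nested Decomposition, of SDDP, or of the CuSMuDA method of (Guigues and Bandarra 2017) takes at most $2T$ rounds. This is true for any number of sampled scenarios and any rule for selecting, aggregating or sharing cuts.
\end{example}

\begin{example}[Regularized and Lagrangian subproblems]
Proximal terms, trust regions and level constraints can be included in $\Phi$. The incoming state can also be left free and priced by a multiplier. If $\Phi$ is the indicator function of a point, \eqref{eq:sub} is a first-order oracle for $f_{tj}$.
\end{example}

\subsection{A path-following decomposition method}\label{sec:path}

By John's theorem, after restricting to the affine hull of $X$ and changing coordinates, we may assume in this subsection that $X$ contains the unit ball and is contained in the ball of radius $n$.
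Let the scenario tree have $\mathcal N\le TN$ nodes, and let node $a$ have probability $\pi_a$ and stage cost $f_a$.
The root receives a variable $z_a\in X$. Every other node receives a variable $z_a\in X\times X$, formed by a copy of its parent's decision and by its own decision.
Let $Z\subset\R^D$, $D\le2n\mathcal N$, be the product of these sets. Let $L$ be the subspace on which all copies equal the originals. The problem is to minimize
$$
F(z)=\sum_a\pi_af_a(z_a)\in[0,T]
$$
over $Z\cap L$.
For $\beta\ge0$ and $\lambda\in L^\perp$, consider the probability measure on $Z$ with density proportional to $e^{-G}$, where $G=\beta F+\langle\lambda,\cdot\rangle$. It is a product measure over the nodes. Let $m$ be its mean and $\Sigma$ its covariance matrix, and write $\|w\|_\Sigma^2=w^\top\Sigma w$. Let $\delta>0$ be a sufficiently small absolute constant.\\

\par\textbf{Step 1: Initialization.} Set $\beta=\delta/T$ and $\lambda=0$.\\

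\par\textbf{Step 2: Sampling.} By sampling at all nodes in parallel, compute $\hat m$ and $\hat\Sigma$ such that
\begin{equation}\label{eq:est}
\|\hat m-m\|_{\Sigma^{-1}}\le\delta^2,\qquad(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma.
\end{equation}

\par\textbf{Step 3: Newton step.} Find $w\in L^\perp$ such that $\hat z:=\hat m-\hat\Sigma w\in L$. If $\beta\ge5D/\varepsilon$, return $\hat z$ and $F(\hat z)$. Otherwise replace $\lambda$ by $\lambda+w$.\\

\par\textbf{Step 4:} Multiply $\beta$ and $\lambda$ by $1+\delta/\sqrt D$ and return to Step 2.

\section{Complexity analysis}\label{sec:analysis}

\subsection{A family of linear instances}\label{sec:family}

Fix integers $k\ge2$, $h\ge1$ and $p\ge3$, and set
\begin{equation}\label{eq:param}
T=h+1,\quad q=144k,\quad M=kpq,\quad N=M^h,\quad n=M+2M^2,\quad\theta=\frac1{12k},\quad\eta=\frac1{4TN}.
\end{equation}

\par\textbf{Words.} Let $I=[k]\times[p]$ and $J=I\times[q]$, so that $|J|=M$. A \emph{word} is a map $\kappa:I\to[q]$.
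Let $\mathcal Y$ be the cone of vectors $Y\in\R_+^J$ such that $\sum_{b\in[q]}Y(i,b)$ does not depend on $i\in I$. This common sum is the \emph{mass} $|Y|$. For $Y\in\mathcal Y$ define
$$
S(\kappa,Y)=\frac1{kp}\sum_{i\in I}Y(i,\kappa(i)),
\qquad
\psi(\kappa,Y)=S(\kappa,Y)-\theta\big(|Y|-S(\kappa,Y)\big).
$$
We extend the mass to $\R^J$ by $|Y|=\frac1{kp}\sum_{j\in J}Y(j)$, so that $|Y|$, $S$ and $\psi$ are linear in $Y$. On $\mathcal Y$ we have $0\le S(\kappa,Y)\le|Y|$ and $\psi(\kappa,Y)\le S(\kappa,Y)$.
The indicator vector $\mathbf 1_\kappa$ of the graph of $\kappa$ lies in $\mathcal Y$ and satisfies $|\mathbf 1_\kappa|=S(\kappa,\mathbf 1_\kappa)=\psi(\kappa,\mathbf 1_\kappa)=1$.\\

\par\textbf{States and noise.} The variables $\xi_2,\ldots,\xi_T$ are independent and uniform on $J$. The state set is the polytope
$$
X=\Big\{x=\big(y,(u_j,v_j)_{j\in J}\big)\ :\ y,u_j,v_j\in\mathcal Y,\quad|y|\le1,\quad|u_j|=|v_j|=y(j)\ \text{ for all }j\in J\Big\}\subset\R^n,
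$$
and $x_0=0$. Under realization $j$, the cost of the next stage will depend on $x$ only through the pair $(u_j,v_j)$.\\

\par\textbf{Secret words.} A \emph{label} is a sequence $\alpha\in[k]^l$ with $0\le l\le h$. We write $\alpha\tau$ for $\alpha$ followed by $\tau\in[k]$.
An instance is specified by
\begin{itemize}
\item two words $\kin_\alpha$ and $\kout_\alpha$ for each nonempty label $\alpha$,
\item a word $\kloc_\alpha$ for each label $\alpha$ of length less than $h$,
\item a bit $\sigma\in\{0,1\}$.
\end{itemize}
The word $\kloc_\alpha$ singles out $k$ disjoint sets of $p$ realizations each. For $\tau\in[k]$ and $x\in X$, put
$$
J_{\alpha\tau}=\big\{(i,\kloc_\alpha(i)):i\in\{\tau\}\times[p]\big\},
\qquad
U_{\alpha\tau}=\frac1p\sum_{j\in J_{\alpha\tau}}u_j,
\qquad
V_{\alpha\tau}=\frac1p\sum_{j\in J_{\alpha\tau}}v_j.
$$
These two vectors lie in $\mathcal Y$, and the definition of $X$ gives
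\begin{equation}\label{eq:mass}
|U_{\alpha\tau}|=|V_{\alpha\tau}|,\qquad\frac1k\sum_{\tau=1}^k|U_{\alpha\tau}|=S(\kloc_\alpha,y).
\end{equation}

\par\textbf{Stage costs.} Fix a stage $t$ and a realization $j$. Let $(u,v)$ be the $j$-th pair of the incoming state $x_{t-1}$, and let $y$, $U_{\alpha\tau}$, $V_{\alpha\tau}$ refer to the decision $x_t$.
If $t<T$, each label $\alpha\in[k]^{t-1}$ contributes the following $k+2$ affine functions, called \emph{pieces}:
\begin{align*}
A_\alpha&=\psi(\kin_\alpha,u)-S(\kloc_\alpha,y),\\
B_\alpha&=\psi(\kloc_\alpha,y)-S(\kin_{\alpha1},U_{\alpha1}),\\
C_{\alpha,\tau}&=\psi(\kout_{\alpha\tau},V_{\alpha\tau})-S(\kin_{\alpha(\tau+1)},U_{\alpha(\tau+1)}),\qquad\tau=1,\ldots,k-1,\\
C_{\alpha,k}&=\psi(\kout_{\alpha k},V_{\alpha k})-S(\kout_\alpha,v).
\end{align*}
If $t=T$, each label $\alpha\in[k]^h$ contributes the single piece
$$
E_\alpha=\psi(\kin_\alpha,u)-S(\kout_\alpha,v).
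$$
For $t=1$ the label is empty. In that case $\psi(\kin_\alpha,u)$ is replaced by the constant $1$ and $S(\kout_\alpha,v)$ by the constant $0$. The stage cost is
\begin{equation}\label{eq:cost}
f_{tj}(x_{t-1},x_t)=\max\Big\{0,\ \ |y|-|u|,\ \ \max_{g\text{ piece of stage }t}\ g-\eta\Big\},
\end{equation}
with two conventions: the term $|y|-|u|$ is present only for $1<t<T$, and the piece $C_{\emptyset,k}$ is present only if $\sigma=1$.
All terms in \eqref{eq:cost} are at most $1$ on $X\times X$. The instance is therefore linear and satisfies (H1) and (H2).\\

\par\textbf{The chain.} Define a list of pieces $\mathcal L_\alpha$ by $\mathcal L_\alpha=(E_\alpha)$ if $\alpha$ has length $h$, and otherwise by
$$
\mathcal L_\alpha=\big(A_\alpha,\ B_\alpha,\ \mathcal L_{\alpha1},\ C_{\alpha,1},\ \mathcal L_{\alpha2},\ C_{\alpha,2},\ \ldots,\ \mathcal L_{\alpha k},\ C_{\alpha,k}\big).
$$
Write $\mathcal L_\emptyset=(g_0,\ldots,g_K)$, so that $g_K=C_{\emptyset,k}$. Since $K+1=k^h+(k+2)(k^h-1)/(k-1)$, we have
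\begin{equation}\label{eq:K}
2k^h<K<5k^h.
\end{equation}
For $i\ge1$, let $\kappa_i$ be the word that is the first argument of $\psi$ in $g_i$. It is also the first argument of $S$ in the subtracted term of $g_{i-1}$. The sequence $\kappa_1,\ldots,\kappa_K$ contains each secret word exactly once, and $\kloc_\alpha$ comes before the words of all labels $\alpha\tau$. The following properties can be read off the definitions.
\begin{itemize}
\item[(P1)] For $i<K$, the piece $g_i$ depends only on the words $\kappa_1,\ldots,\kappa_{i+1}$.
\item[(P2)] For $i\ge1$, every realization $j$ and every $z\in X\times X$, we have $g_i(z)\le\psi(\kappa_i,Y)$, where $Y\in\mathcal Y$ depends only on $j$, $z$ and $\kappa_1,\ldots,\kappa_{i-1}$.
\item[(P3)] No three consecutive pieces belong to the same stage.
\end{itemize}

\subsection{The lower bound}

The proof rests on three lemmas. The first shows that a piece is almost never positive at a point chosen without knowledge of its word.

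\begin{lemma}\label{lem:hide}
If $Y\in\mathcal Y$ is fixed and $\kappa$ is a uniformly random word, then $\mathbb P(\psi(\kappa,Y)>0)\le2^{-p/24}$.
\end{lemma}
\begin{proof}
We may assume $|Y|>0$. The variable $W=\sum_{i\in I}Y(i,\kappa(i))/|Y|$ is a sum of independent terms in $[0,1]$, and its mean is $kp/q=p/144$.
Chernoff's bound $\mathbb P(W\ge R)\le(e\,\E W/R)^R$, with $R=p/24=6\,\E W$, gives $\mathbb P(W\ge p/24)\le2^{-p/24}$.
If $W<p/24$, then $S(\kappa,Y)<\theta|Y|/2$, and so $\psi(\kappa,Y)=(1+\theta)S(\kappa,Y)-\theta|Y|<0$.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $\sigma=0$ and let the secret words be independent and uniform. Then $\mathcal{Q}_1(x_0)=0$ with probability at least $1-K^2\,2^{-p/24}$.
\end{lemma}
\begin{proof}
For a label $\alpha$ of length less than $h$, define $x^\alpha\in X$ as follows. Its first component is $y=\mathbf 1_{\kloc_\alpha}$. For $\tau\in[k]$ and $j\in J_{\alpha\tau}$, its $j$-th pair is $(\mathbf 1_{\kin_{\alpha\tau}},\mathbf 1_{\kout_{\alpha\tau}})$. All its other pairs are zero.

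We attach labels to some nodes of the scenario tree. The root has the empty label. If a node has label $\alpha$, its children $j\in J_{\alpha\tau}$ have label $\alpha\tau$. All other nodes are unlabeled.
Consider the policy that decides $x^\alpha$ at every non-leaf node with label $\alpha$, and $0$ at all remaining nodes.

At an unlabeled node, both $(u,v)$ and $x_t$ are zero, so the cost is zero.
At a node with label $\alpha$, the term $|y|-|u|$ and the pieces of label $\alpha$ that are present in \eqref{eq:cost} all equal $1-1=0$.
Consider a piece of the same stage with label $\alpha'\ne\alpha$. Its value is at most $\psi(\kappa,Y)$, where there are three possibilities:
\begin{itemize}
\item $\kappa=\kin_{\alpha'}$ and $Y=\mathbf 1_{\kin_\alpha}$;
\item $\kappa=\kloc_{\alpha'}$ and $Y=\mathbf 1_{\kloc_\alpha}$;
\item $\kappa=\kout_{\alpha'\tau}$ and $Y$ is determined by $x^\alpha$ and $\kloc_{\alpha'}$.
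\end{itemize}
In each case $Y$ is independent of $\kappa$ and is the same at all nodes with label $\alpha$. There are at most $K$ labels and at most $K$ such pieces. By Lemma \ref{lem:hide} and a union bound, the policy has cost zero with the stated probability. Since costs are nonnegative, it is then optimal.
\end{proof}

The third lemma is the central one. It shows that a policy cannot break the chain cheaply, although the chain has more than $k^h$ links. The important feature of \eqref{eq:ind} below is that the factor $1+4\theta$ does not depend on $t$.

\begin{lemma}\label{lem:sound}
For any secret words and any $x_1\in X$, if $\sigma=1$ or $g_K(x_1)\le0$, then
$$
f_1(x_1)+\mathcal{Q}_2(x_1)\ge\frac3{4N}.
$$
\end{lemma}
\begin{proof}
Let $\bar f_{tj}$, $\bar{\mathfrak Q}_t$ and $\bar{\mathcal Q}_t$ be the functions obtained by setting $\eta=0$ in \eqref{eq:cost}. They are nonnegative, and $f_{tj}\ge\bar f_{tj}-\eta$. As $T\eta=1/(4N)$, it suffices to prove that $\bar f_1(x_1)+\bar{\mathcal Q}_2(x_1)\ge1/N$.

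We show the following statement $\mathcal H(t)$ for $t=T,\ldots,2$: for all $\alpha\in[k]^{t-1}$, $x_{t-1}\in X$ and $j\in J$, the $j$-th pair $(u,v)$ of $x_{t-1}$ satisfies
\begin{equation}\label{eq:ind}
|u|-S(\kout_\alpha,v)\le(1+4\theta)\big(|u|-S(\kin_\alpha,u)\big)+M^{T-t}\,\bar{\mathfrak Q}_t(x_{t-1},j).
\end{equation}
We use the identity
\begin{equation}\label{eq:psi}
\psi(\kappa,Y)=|Y|-(1+\theta)\big(|Y|-S(\kappa,Y)\big).
\end{equation}

\par\textbf{a.} We have $\bar{\mathfrak Q}_T(x_{T-1},j)\ge E_\alpha$. Together with \eqref{eq:psi}, this gives $\mathcal H(T)$.\\

\par\textbf{b.} Let $2\le t<T$ and assume $\mathcal H(t+1)$. Fix $\alpha$, $x_{t-1}$, $j$ and an arbitrary $x_t\in X$. Put
$$
\mu=|u|,\qquad s_{\rm in}=S(\kin_\alpha,u),\qquad a=S(\kloc_\alpha,y),\qquad\varphi=\bar f_{tj}(x_{t-1},x_t),\qquad\Lambda=M^{T-t-1}.
$$
For $\tau\in[k]$ put
$$
a_\tau=|U_{\alpha\tau}|,\qquad s_\tau=S(\kin_{\alpha\tau},U_{\alpha\tau})\le a_\tau,\qquad c_\tau=\frac1p\sum_{j'\in J_{\alpha\tau}}\bar{\mathfrak Q}_{t+1}(x_t,j'),
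$$
and let $s_{k+1}=S(\kout_\alpha,v)$ and $c=\sum_\tau c_\tau$.

Averaging $\mathcal H(t+1)$, written for the label $\alpha\tau$, over $j'\in J_{\alpha\tau}$ gives
$$
a_\tau-S(\kout_{\alpha\tau},V_{\alpha\tau})\le(1+4\theta)(a_\tau-s_\tau)+\Lambda c_\tau.
$$
By \eqref{eq:psi}, the inequality $C_{\alpha,\tau}\le\varphi$ reads
$$
a_\tau-s_{\tau+1}\le(1+\theta)\big(a_\tau-S(\kout_{\alpha\tau},V_{\alpha\tau})\big)+\varphi.
$$
We combine the two and use $(1+\theta)(1+4\theta)\le1+6\theta=1+\frac1{2k}$. This yields
$$
s_\tau-s_{\tau+1}\le\ell_\tau:=\frac{a_\tau-s_\tau}{2k}+\frac32\Lambda c_\tau+\varphi,\qquad\tau=1,\ldots,k.
$$
Let $\ell=\sum_\tau\ell_\tau$. Each $\ell_\tau$ is nonnegative, so $s_\tau\ge s_1-\ell$ for $\tau=1,\ldots,k+1$.
By \eqref{eq:mass} we have $\sum_\tau a_\tau=ka$. Hence $\sum_{\tau=1}^k(a_\tau-s_\tau)\le k(a-s_1+\ell)$, and
$$
\ell\le\frac12(a-s_1+\ell)+\frac32\Lambda c+k\varphi,
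\qquad\text{that is,}\qquad
\ell\le(a-s_1)+3\Lambda c+2k\varphi.
$$
It follows that
\begin{equation}\label{eq:mid}
\mu-s_{k+1}\le\mu-s_1+\ell\le(\mu-a)+2(a-s_1)+3\Lambda c+2k\varphi.
\end{equation}
The inequalities $B_\alpha\le\varphi$ and $|y|-\mu\le\varphi$ give
$$
a-s_1\le\theta(|y|-a)+\varphi\le\theta(\mu-a)+2\varphi.
$$
The inequality $A_\alpha\le\varphi$ gives
$$
\mu-a\le(1+\theta)(\mu-s_{\rm in})+\varphi.
$$
We substitute these two bounds, in this order, into \eqref{eq:mid}. Since $(1+2\theta)(1+\theta)\le1+4\theta$ and $\mu\ge s_{\rm in}$, we obtain
$$
\mu-s_{k+1}\le(1+4\theta)(\mu-s_{\rm in})+3\Lambda c+(2k+6)\varphi.
$$
The sets $J_{\alpha\tau}$ are disjoint, so $c\le(M/p)\,\bar{\mathcal Q}_{t+1}(x_t)$. Moreover $p\ge3$ and $2k+6\le M$. Therefore
\begin{equation}\label{eq:end}
\mu-s_{k+1}\le(1+4\theta)(\mu-s_{\rm in})+M^{T-t}\big(\varphi+\bar{\mathcal Q}_{t+1}(x_t)\big).
\end{equation}
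Minimizing over $x_t$ proves $\mathcal H(t)$.\\

\par\textbf{c.} For $t=1$, take $\alpha=\emptyset$, $\mu=s_{\rm in}=1$, $s_{k+1}=0$ and $\varphi=\bar f_1(x_1)$. All inequalities used in \textbf{b} remain valid. Indeed, $|y|\le1=\mu$ by the definition of $X$, and $C_{\emptyset,k}\le\varphi$ by the hypothesis of the lemma.
Thus \eqref{eq:end} becomes $1\le N\big(\bar f_1(x_1)+\bar{\mathcal Q}_2(x_1)\big)$.
\end{proof}

\begin{remark}
The mechanism is the second identity in \eqref{eq:mass}. A policy can weaken the chain inside the subtrees $J_{\alpha\tau}$ by sending them mass that does not agree with their entry words. But mass sent to these subtrees increases $S(\kloc_\alpha,y)$, and the piece $B_\alpha$ then forces almost as much additional agreement at the start of the chain. Only a fraction $O(\theta)$ of the disagreeing mass is left to act in the subtrees, which compensates for visiting $k$ groups of them in succession.
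\end{remark}

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $h\ge1$, $Q\ge1$ and $p\ge48\log_2(20\,Q\,k^h)$ be integers. Define $T$, $M$, $N$ and $n$ by \eqref{eq:param}, and let $\varepsilon=1/(4N)$.
Consider a randomized decomposition method that submits at most $Q$ subproblems in at most
$$
\frac{k^h}2=\frac{\sqrt N}{2\,(144p)^{h/2}}
$$
rounds, and returns a decision $\hat x_1\in X$ and a number $\hat v$. Then, among the instances of Section \ref{sec:family},
\begin{itemize}
\item[(i)] there is one on which $\hat x_1$ is $\varepsilon$-optimal with probability at most $1/10$;
\item[(ii)] there is one on which $|\hat v-\mathcal{Q}_1(x_0)|\le\varepsilon$ with probability at most $3/5$.
\end{itemize}
\end{theorem}
\begin{proof}
We draw the secret words independently and uniformly. For (i) we take $\sigma=0$, and for (ii) we draw $\sigma$ uniformly and independently. It suffices to bound the success probability over this random instance for each fixed value of the method's random bits. We may thus assume that the method is deterministic.\\

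\par\textbf{a. A truncated run.} For a round $s\le k^h/2$ and a stage $t$, let $r(s,t)$ be the smallest $r\in\{3s-2,3s-1,3s\}$ such that $g_r$ is not a piece of stage $t$. It exists by (P3), and $r(s,t)<K$ by \eqref{eq:K}.
In the \emph{truncated run}, a subproblem $(t,j,\Phi)$ of round $s$ is answered with $f_{tj}$ replaced by $\tilde f_{tj}$. This function is given by \eqref{eq:cost} with only the stage-$t$ pieces of index less than $r(s,t)$. We call the other pieces of stage $t$ \emph{omitted}; for $t=1$ they include $g_K$.
If these answers would lead the method to exceed its budget or to behave in an undefined way, we stop it with a default output.

By (P1) and induction on $s$, the subproblems of round $s$ depend only on $\kappa_1,\ldots,\kappa_{3s-3}$, and the answer to one of stage $t$ depends only on $\kappa_1,\ldots,\kappa_{r(s,t)}$. In particular, the output of the truncated run depends neither on $\kappa_K$ nor on $\sigma$.\\

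\par\textbf{b. A likely event.} Let $\mathcal E$ be the event that the following three conditions hold:
\begin{itemize}
\item for every subproblem of the truncated run, all omitted pieces are nonpositive at the returned point;
\item $g_K(\hat x_1)\le0$, where $\hat x_1$ is the output of the truncated run;
\item the instance with $\sigma=0$ has optimal value zero.
\end{itemize}
This event depends only on the secret words.
Since $g_{r(s,t)}$ does not belong to stage $t$, an omitted piece $g_i$ has $i>r(s,t)$. The returned point is therefore determined by $\kappa_1,\ldots,\kappa_{i-1}$. By (P2) and Lemma \ref{lem:hide}, applied conditionally on these words, $g_i$ is positive there with probability at most $2^{-p/24}$.
The same argument applies to $g_K(\hat x_1)$. With Lemma \ref{lem:complete} and \eqref{eq:K}, we get
$$
1-\mathbb P(\mathcal E)\le(QK+1+K^2)\,2^{-p/24}\le\frac{30\,Q\,k^{2h}}{400\,Q^2k^{2h}}<\frac1{10}.
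$$

\par\textbf{c. On $\mathcal E$, the true run coincides with the truncated run for both values of $\sigma$.}
Suppose that the runs agree before round $s$. Let $z$ be the point returned in the truncated run for a subproblem $(t,j,\Phi)$ of that round.
We have $f_{tj}\ge\tilde f_{tj}\ge0$ everywhere. Each omitted term $g_i-\eta$ is strictly negative at $z$, so $f_{tj}=\tilde f_{tj}$ in a neighborhood of $z$. For every $z'\in X\times X$, the monotonicity of $\Phi$ gives
$$
\Phi(z,f_{tj}(z))=\Phi(z,\tilde f_{tj}(z))\le\Phi(z',\tilde f_{tj}(z'))\le\Phi(z',f_{tj}(z')).
$$
Hence $z$ solves the true subproblem, and every solution of the true subproblem solves the truncated one. So $z$ is the lexicographically smallest solution of both. The values and subdifferentials at $z$ also agree, and the two answers are equal.\\

\par\textbf{d. Conclusion.} If $\sigma=0$, then on $\mathcal E$ the optimal value is zero, while Lemma \ref{lem:sound} gives $f_1(\hat x_1)+\mathcal{Q}_2(\hat x_1)\ge3\varepsilon$. This proves (i).
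On $\mathcal E$ the number $\hat v$ is the same for both values of $\sigma$. The optimal value is zero for $\sigma=0$ and, by Lemma \ref{lem:sound}, at least $3\varepsilon$ for $\sigma=1$. So $\hat v$ is accurate for at most one value of $\sigma$, and the success probability is at most $1/2+1/10$. This proves (ii).
\end{proof}

Let us say that a method \emph{solves} an instance to accuracy $\varepsilon$ if it returns an $\varepsilon$-optimal first-stage decision with probability at least $2/3$. The next corollary also holds if this is replaced by returning the optimal value within $\varepsilon$.

\begin{corollary}\label{cor:lower}
Let $0<\gamma<1/4$.
\begin{itemize}
\item[(i)] For every sufficiently large $T$ there is a family of linear instances with $T$ stages and with $n$, $M$ and $\log N$ at most $T^{O(1/\gamma)}$, where $T\le\log_2N$, that has the following property. Every decomposition method that solves all of them to accuracy $1/(4N)$ with at most $2^{(T-1)^2/50}=N^{\omega(1)}$ subproblems needs more than $2T\,N^{1/2-\gamma}$ rounds.
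\item[(ii)] For every fixed $T\ge2$ there are such families with arbitrarily large $n$ and with $M\le\sqrt n$, for which every method with at most $2^{n^{\gamma/5}}$ subproblems needs more than $2T\,n^{(1/4-\gamma)(T-1)}$ rounds.
\end{itemize}
For methods organized in forward and backward passes as in Example \ref{ex:cusmuda}, the number of iterations therefore exceeds $N^{1/2-\gamma}$ in case (i) and $n^{(1/4-\gamma)(T-1)}$ in case (ii).
\end{corollary}
\begin{proof}
(i) Take $h=T-1$, $p=h^2$ and $k=\lceil(144p)^{1/(2\gamma)}\rceil$. Then $M$ and $n$ are $h^{O(1/\gamma)}$, and $\log N$ is of order $h\log h$ for fixed $\gamma$. The condition on $p$ in Theorem \ref{thm:lower} holds with $Q=\lfloor2^{h^2/50}\rfloor$ once $h$ is large.
Since $(144p)^{1/2}\le k^\gamma\le M^{\gamma/2}$, we have $k^h\ge N^{(1-\gamma)/2}$, which exceeds $4T\,N^{1/2-\gamma}$ for large $h$.

(ii) Fix $h=T-1$, take $p=\lceil k^\gamma\rceil$ and let $k\to\infty$. Then $n$ is of order $k^{4+2\gamma}$. Hence $n^{\gamma/5}=o(p)$ and $n^{1/4-\gamma}=o(k)$, and Theorem \ref{thm:lower} applies.
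\end{proof}

\begin{remark}[Small node problems]
Because all labels of a given length share one stage cost, the stage problems above have up to $O(\sqrt N)$ constraints. This is the price of stagewise independence and is not the source of the difficulty.
Assign to each node the label formed by the first coordinates $\tau$ of its realizations, and keep in its cost only the pieces of this label. Every node cost is then a maximum of at most $k+4$ affine functions.
The proof of Lemma \ref{lem:sound} uses at each node only the pieces of its own label, and the other arguments are unchanged. So Theorem \ref{thm:lower} also holds for scenario trees whose node problems have polylogarithmic size.
\end{remark}

\begin{remark}[Scope of the model]
In step \textbf{c}, the lexicographic order can be replaced by any total order, chosen by the method, in which every nonempty compact set has a least element.
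A subroutine that takes $\poly(n,T,\log(1/\varepsilon))$ rounds, such as solving the problem of an entire scenario by a cutting plane method, can be counted as one round at the cost of a polylogarithmic factor in Corollary \ref{cor:lower}(i).
The theorem does not apply to algorithms that read the inactive constraints of the stage problems.
\end{remark}

\subsection{A matching upper bound}

We use four known facts. Let $G$ be convex and continuous on a convex body $Z\subset\R^D$. Let $z$ have density proportional to $e^{-G}$ on $Z$, with mean $m$ and covariance $\Sigma$.
\begin{itemize}
\item[(F1)] $\E\,G(z)-\min_ZG\le D$ and $\operatorname{Var}G(z)\le D$ (Fradelizi et al.\ 2016).
\item[(F2)] $\E\langle w,z-m\rangle^4\le C\|w\|_\Sigma^4$ for all $w$, where $C$ is an absolute constant (Lov\'asz and Vempala 2007).
\item[(F3)] A closed half-space that contains a point $\hat z$ has probability at least $1/e-\|\hat z-m\|_{\Sigma^{-1}}$ (Lov\'asz and Vempala 2007).
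\item[(F4)] If $Z$ contains the unit ball and is contained in the ball of radius $R$, and $|G|\le R$ on $Z$, then $z$ can be sampled within total variation distance $\zeta$ using $\poly(D,\log(R/\zeta))$ evaluations of $G$ (Lov\'asz and Vempala 2006).
\end{itemize}

\begin{theorem}\label{thm:upper}
Assume (H1) and (H2), and let $0<\varepsilon<1/2$. The method of Section \ref{sec:path} can be run as a decomposition method with $\sqrt{\mathcal N}\poly(n,\log(\mathcal N/\varepsilon))$ rounds and $\poly(\mathcal N,n,\log(1/\varepsilon))$ subproblems. With probability at least $9/10$ it returns a feasible policy of expected cost at most $\mathcal{Q}_1(x_0)+\varepsilon$, together with that cost.
\end{theorem}
\begin{proof}
We first assume that \eqref{eq:est} always holds. All constants in $O(\cdot)$ are absolute. Define
$$
\nu=\sup\big\{\langle w',m\rangle:\ w'\in L^\perp,\ \|w'\|_\Sigma\le1\big\}.
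$$

\par\textbf{a. Changing the density.} Let $G+sH$ be convex and continuous for $s\in[0,1]$. Let $\E_s$ and $\sd_s$ denote mean and standard deviation for the density proportional to $e^{-G-sH}$.
For a linear function $l$, the derivatives in $s$ of its mean and of its variance are $-\operatorname{Cov}_s(l,H)$ and $-\operatorname{Cov}_s((l-\E_sl)^2,H)$. By the Cauchy--Schwarz inequality and (F2),
\begin{equation}\label{eq:tilt}
\Big|\frac d{ds}\E_sl\Big|\le\sd_s(l)\sd_s(H),\qquad\Big|\frac d{ds}\sd_s(l)\Big|\le\sqrt C\sd_s(l)\sd_s(H).
\end{equation}
Consequently, if $\sd_s(H)\le\delta$ for all $s$ and $\nu\le\delta$ at $s=0$, then $\nu\le2\delta(1+O(\delta))\le3\delta$ at $s=1$.\\

\par\textbf{b. We have $\nu\le3\delta$ whenever Step 2 begins.}
For $G=0$, all copies of $X$ have the same mean, so $m\in L$ and $\nu=0$. Applying \textbf{a} with $H=(\delta/T)F$ proves the claim after Step 1.

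Suppose that $\nu\le3\delta$ when Step 2 begins. Since $\hat z\in L$, we have $\|w\|_{\hat\Sigma}^2=\langle w,\hat m\rangle\le(3\delta+\delta^2)\|w\|_\Sigma$, so $\|w\|_\Sigma\le4\delta$.
Take $H=\langle w,\cdot\rangle$. The second inequality in \eqref{eq:tilt}, with $l=H$, gives $\sd_s(H)\le8\delta$ on $[0,1]$. Used again with arbitrary $l$, it shows that the covariances $\Sigma_s$ lie between $(1-O(\delta))\Sigma$ and $(1+O(\delta))\Sigma$.
The mean after Step 3 is $m^+=m-\int_0^1\Sigma_sw\,ds$. Thus, for $w'\in L^\perp$,
$$
\langle w',m^+\rangle=\langle w',m-\hat m\rangle+\int_0^1\langle w',(\hat\Sigma-\Sigma_s)w\rangle\,ds=O(\delta^2)\|w'\|_\Sigma.
$$
Hence $\nu\le\delta$ after Step 3.
Step 4 corresponds to $H=(\delta/\sqrt D)\,G$, for which $\sd_s(H)\le\delta$ by (F1). By \textbf{a}, we have $\nu\le3\delta$ afterwards.\\

\par\textbf{c. The output.} At the last execution of Step 3 we have $\|\hat z-m\|_{\Sigma^{-1}}=O(\delta)$.
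By (F1) and Markov's inequality, the compact convex set $Z'=\{z\in Z:G(z)\le\min_ZG+5D\}$ has probability at least $4/5$.
If $\hat z\notin Z'$, some closed half-space contains $\hat z$ and is disjoint from $Z'$, which contradicts (F3). So $\hat z\in Z'\cap L$.
Since $G=\beta F$ on $L$, this gives $F(\hat z)\le\mathcal{Q}_1(x_0)+5D/\beta\le\mathcal{Q}_1(x_0)+\varepsilon$.\\

\par\textbf{d. The cost of sampling.} Step 2 is executed $P=O(\sqrt D\log(DT/\varepsilon))$ times.
Since $Z$ contains the unit ball, $\min_ZG\le\beta T-\|\lambda\|$. Since $\nu\le1$, (F1) gives
$$
\E\,G\ge\langle\lambda,m\rangle\ge-\sd(G-\beta F)\ge-\sqrt D-\beta T.
$$
Using (F1) once more, we get $\|\lambda\|\le2D+2\beta T$. So $G$ and each of its node terms are bounded by a polynomial in $n$, $\mathcal N$ and $1/\varepsilon$.

By (F2) and Chebyshev's inequality, the empirical mean and covariance of $P'=\poly(D,P)$ independent samples satisfy \eqref{eq:est} except with probability $1/(20P)$.
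Each sample consists of one independent draw per node, in dimension at most $2n$. We generate these draws with (F4), taking $\zeta=1/(20PP'\mathcal N)$. The total failure probability is then at most $1/10$.
An evaluation of $f_a$ is a subproblem, and all $P'\mathcal N$ draws of one execution of Step 2 run in parallel. Each execution therefore takes $\poly(n,\log(\mathcal N/\varepsilon))$ rounds. One last round evaluates $F(\hat z)$.
\end{proof}

\begin{corollary}\label{cor:tight}
Consider the decomposition methods that solve every linear instance with $M_2=\cdots=M_T=M$ to every accuracy $\varepsilon\in(0,1/2)$, using $\poly(N,n,T,1/\varepsilon)$ subproblems and $N^a\poly(n,T,M,\log(1/\varepsilon))$ rounds. Such a method exists if and only if $a\ge1/2$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:upper} gives $a=1/2$, because $\mathcal N\le TN$ and $\log N\le T\log M$. If $a<1/2$, apply Corollary \ref{cor:lower}(i) with $\gamma<1/2-a$.
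\end{proof}

\section{Conclusion}

Up to factors polynomial in the dimension, the horizon, the number of realizations and the number of correct digits, the number of iterations needed to solve a multistage stochastic program by decomposition is $N^{1/2\pm o(1)}$ in the worst case.
Multicut models, large batches of trial points, cut sharing and cut selection cannot lower this exponent, even for linear and stagewise independent problems.
Small iteration counts observed in practice must therefore come from the moderate accuracy requested or from additional structure in the models.

Two questions are left open. The first is the exact power of $n$ that is needed for a fixed number of stages; Corollary \ref{cor:lower}(ii) shows that it is at least $(T-1)/4$. The second is whether a practical cutting plane method, with one trial point per node and per pass, attains the exponent $1/2$.

\end{document}
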